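# The hard-assignment free energy clusters every Gaussian mixture within a constant factor of the Bayes error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the free energy of truncated variational EM with one cluster per data point recovers the clusters of every Gaussian mixture model (GMM), with an error of at most an absolute constant times the Bayes error. The population free energy is maximized, without any penalty, over mixing proportions, means, covariances and the number of clusters. No separation, balance or conditioning is assumed, and the constant depends neither on the dimension $D$ nor on the number of clusters $C$. Furthermore: (A) the guarantee extends to data that only approximately follow a GMM, which includes arbitrary outliers; (B) a penalized version attains it from $N$ data points, with an additional error of order $CD^2/N$ up to logarithms; and (C) GMMs with small Bayes error are stably identifiable, uniformly in $C$ and $D$.

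## 1. Introduction

A clustering method is commonly judged by how many data points it puts into the wrong group. If the groups overlap, some mistakes are made even by an observer who knows the data distribution. The question is then how many more are made by a method that knows neither the positions of the groups, nor their shapes, sizes or number. We answer it for the hard-assignment objective behind $k$-means and its generalizations.

*GMM.* Let a label $c\in\{1,\dots,C\}$ and a point $y\in\mathbb R^D$ have the joint law $P$ with density
$$f_c(y)=\pi_c\,\mathcal N(y;\mu_c,\Sigma_c),$$
where the $\pi_c>0$ sum to one and the $\Sigma_c$ are positive definite. Put $f=\sum_cf_c$ and $\hat f=\max_cf_c$. The best possible classifier uses the partition into cells $V_c$ on which $f_c=\hat f$ (ties are always broken by index). Its error is the *Bayes error*
$$\epsilon=1-\int\hat f .$$

*Hard free energy.* Let $\Theta$ be a second GMM with any number $K$ of components $g_j=w_j\,\mathcal N(m_j,\Lambda_j)$. Define $g$, $\hat g$, the cells $W_j$ and the Bayes error $\epsilon_\Theta=1-\int\hat g$ in the same way. Lücke and Forster (2019) study variational EM with posteriors truncated to $C'$ clusters. For $C'=1$ and a data law $Q$ with finite second moments, their free energy after the E-step is
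$$\mathcal F_Q(\Theta)=\mathbb E_Q\log\max_j\,w_j\,\mathcal N(y;m_j,\Lambda_j)=\mathbb E_Q\log\hat g(y).\tag{1}$$
With equal proportions and a common isotropic variance the resulting algorithm is $k$-means. Their Suppl. C gives the assignment rule for general GMMs. In statistics, (1) is known as the classification likelihood (Celeux and Govaert, 1992).

*Clustering error.* A *matching* pairs some of the labels one-to-one with some of the cells. A labelled point is correctly clustered if it lies in the cell paired with its label. We write $\mathrm{err}_Q(\Theta)$ for the $Q$-probability of an incorrect point, minimized over matchings. Missing and superfluous clusters thus count fully as errors, and always $\mathrm{err}_P(\Theta)\ge\epsilon$.

**Related Work and Our Contribution.** Maximizers of (1) are biased estimators of the parameters (Bryant and Williamson, 1978; for recent quantitative results see Serov et al., 2026). Lücke and Forster give an example in which $k$-means, started at the true centers, moves far away and lowers the likelihood. Yet the purities they report for $k$-means are close to those of softer algorithms. They also suggest using their free energies to estimate the number of clusters. Kearns et al. (1997) explained why hard assignments favor components with little overlap. The classification likelihood and its relatives have long been used to choose the number of clusters (Biernacki and Govaert, 1997; Biernacki et al., 2000; Baudry, 2015). These studies do not bound the clustering error by the Bayes error.

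The error bounds we know of assume that every pair of clusters is separated. For balanced isotropic mixtures, Even et al. (2024) show that exact $k$-means succeeds once the squared separation exceeds a large multiple of $\log C$, with an unspecified constant in the error exponent. Sharp exponents are known when the squared separation grows faster than $C$ (Lu and Zhou, 2016; Löffler et al., 2021; Chen and Yang, 2026). For unequal covariances they are known under separation and conditioning assumptions (Chen and Zhang, 2024).

For unrestricted GMMs even identifiability is delicate: very different mixtures can have densities that are exponentially close in $C$ (Moitra and Valiant, 2010). The closest positive result we know is due to Diakonikolas et al. (2017), who recover the components from polynomially many samples if all pairwise overlaps are polynomially small in $C$. The outlier-robust algorithms of Bakshi et al. (2020) need much smaller pairwise overlaps, and their error bounds grow with $C$.

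Here we drop all such assumptions. Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Our main result (Prop. 4) is that any $\Theta$ whose free energy is within $\eta$ of the supremum over all GMMs satisfies
$$\mathrm{err}_Q(\Theta)\le A\,\big(\epsilon+H^2(P,Q)+\eta\big),\tag{2}$$
where $A$ is an absolute constant. Only the *average* overlap $\epsilon$ enters, so some clusters may overlap completely. For $Q=P$ and $\eta\le\epsilon$, the bound is optimal up to the constant on every single mixture.

Throughout, $A$ denotes absolute constants that may change between occurrences. We write $Qu$ for the expectation of $u$ under $Q$. The symbols $\mathbb P_c$ and $\mathbb E_c$ refer to $y\sim\mathcal N(\mu_c,\Sigma_c)$, and $\mathbb E_c[\xi;V]=\mathbb E_c[\xi\,1_V]$.

## 2. Overlap and identifiability of GMMs

The main obstacle to (2) is that one true cluster might be imitated by many fitted clusters, each dominating its own small piece. In high dimensions these pieces could have many shapes and scales. Log-ratios of Gaussian densities are quadratic polynomials, so the following statement excludes such a tiling.

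Its proof restricts the polynomials to a random ellipse, a device used by Kane (2011) for a single polynomial threshold function. The one-dimensional step is in the spirit of Remez-type inequalities (compare Nazarov et al., 2002).

**Proposition 1**
Let $X_1,\dots,X_K$ be polynomials of degree at most two of a Gaussian vector. Consider the disjoint events
$$G_j=\{|X_j|\le1\ \text{ and }\ X_i\le-2\text{ for all }i\ne j\},$$
and let $p$ be the probability that none occurs. Then $\max_j\mathbb P(G_j)\ge1-1090\,p$.

**Proof**
We may assume that the vector is standard normal. Take independent copies $Z,Z'$ and put $Z_\theta=Z\cos\theta+Z'\sin\theta$. Fix $Z,Z'$ for the moment. Each $T_j(\theta)=X_j(Z_\theta)$ is a trigonometric polynomial of degree at most two. Define two sets of angles:
$$E=\{\theta:Z_\theta\notin\textstyle\bigcup_jG_j\},\qquad B=\{\theta:Z_\theta\in G_j,\ Z_{\theta+\pi/2}\in G_i\text{ for some }i\ne j\}.$$
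We claim that their lengths satisfy $|B|\le1088\,|E|$.

Let $\theta_0\in B$ with $Z_{\theta_0}\in G_j$, and let $I$ be the component of $\{|T_j|<2\}$ containing $\theta_0$. As $T_j(\theta_0+\pi/2)\le-2$, the arc $I$ is not the full circle, and $|T_j|=2$ at its ends.

Take the half of $I$ adjacent to one end, measure $\theta$ from the midpoint of this half, and substitute $x=\tan(\theta/2)$. Then $|x|\le\rho:=\tan(|I|/8)$, and $|I|/8\le\rho\le1$. The function $r(x)=(1+x^2)^2T_j$ is a polynomial of degree at most four with $|r|\le8$ on $[-\rho,\rho]$. Markov's inequality for polynomials of degree $n$ states that $\max|r'|\le n^2\max|r|/\rho$ on this interval. Hence
$$\Big|\frac{dT_j}{d\theta}\Big|=\Big|\frac{r'(x)}{2(1+x^2)}-2xT_j\Big|\le\frac{64}{\rho}+4\le\frac{544}{|I|}.$$
So $1<|T_j|<2$ on a subarc of length $|I|/544$. This subarc lies in $E$, because $|T_j|>1$ excludes $G_j$ and $T_j>-2$ excludes all other $G_i$.

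Thus $B$ is covered by finitely many arcs with $|I|\le544\,|I\cap E|$. If three arcs share a point, one lies in the union of the other two. A minimal subcover therefore covers each point at most twice, which proves the claim.

For each $\theta$, the vectors $Z_\theta$ and $Z_{\theta+\pi/2}$ are independent and standard normal. Taking expectations in the claim gives $\sum_{i\ne j}q_iq_j\le1088p$, where $q_j=\mathbb P(G_j)$. Consequently
$$\max_jq_j\ge\sum_jq_j^2\ge(1-p)^2-1088p\ge1-1090p.\qquad\square$$

We also use Gaussian hypercontractivity (Janson, 1997, Ch. 5): a polynomial $X$ of degree at most two with $\|X\|_2=d$ satisfies
$$\|X\|_q\le(q-1)\,d\qquad(q\ge2).\tag{3}$$
The Paley–Zygmund inequality and the exponential series then give, respectively,
$$\mathbb P(X^2\ge d^2/2)\ge\tfrac1{324},\qquad\quad \mathbb E\,e^{2|X|}\le\sum_{q\ge0}(2ed)^q\le2\ \text{ if }d\le\tfrac1{11}.\tag{4}$$

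To apply Prop. 1, we measure how well $\Theta$ describes cluster $c$. Put
$$M_c=\log\frac{\hat g}{f_c},\qquad O_c=\frac{g-\hat g}{f_c},\qquad\epsilon_c=\mathbb P_c(y\notin V_c),$$
so that $\sum_c\pi_c\epsilon_c=\epsilon$. The *defect* of cluster $c$ is
$$\delta_c=\epsilon_c+\mathbb E_c\big[\min(1,M_c^2+O_c);V_c\big].\tag{5}$$

**Proposition 2**
For each $c$ with $\delta_c\le10^{-7}$ there is an index $j=j(c)$ such that $X=\log(g_j/f_c)$ satisfies
$$\mathbb P_c(y\notin W_j)\le A\delta_c,\qquad\mathbb E_cX^2\le1296\,\mathbb E_c[\min(1,X^2);W_j]\le1296\,\delta_c,\tag{6}$$
as well as $\mathbb E_ce^{2|X|}\le2$ and $w_j\le2\pi_c$. The map $c\mapsto j(c)$ is injective.

**Proof**
Apply Prop. 1 under $\mathbb P_c$ to the polynomials $\log(g_j/f_c)$. If no $G_j$ occurs, then $|M_c|>1$ or $O_c>e^{-2}$. Hence $p\le e^2\delta_c$. As $G_j\subseteq W_j$, some $j$ satisfies $\mathbb P_c(y\notin W_j)\le1090e^2\delta_c\le1/648$.

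Let $d^2=\mathbb E_cX^2$. On $W_j$ we have $X=M_c$, so (4) and (5) give
$$\tfrac1{648}\min(1,d^2/2)\le\mathbb E_c[\min(1,X^2);W_j]\le\delta_c .$$
The minimum on the left cannot be one, which proves (6). In particular $d\le1/11$, so $\mathbb E_ce^{2|X|}\le2$, and $w_j=\pi_c\mathbb E_ce^X$ lies in $[\pi_c/2,2\pi_c]$.

By Cauchy–Schwarz, the mass of $g_j$ outside $V_c$ is at most $\pi_c\sqrt{2\epsilon_c}<w_j/2$. The cells $V_c$ are disjoint, so no $j$ can serve two clusters. $\square$

For a threshold $\delta\le10^{-7}$, Prop. 2 defines a matching of the clusters $\mathcal M=\{c:\delta_c\le\delta\}$. We renumber so that $j(c)=c$ on $\mathcal M$. Let $U$ and $J$ be the unmatched true and fitted clusters, with total proportions $\pi(U)$ and $w(J)$. Unions of cells are written $V_U$, $V_{\mathcal M}$ and $W_J$. For $c\in\mathcal M$ put
$$X_c=\log(g_c/f_c),\qquad d_c^2=\mathbb E_cX_c^2,\qquad\alpha_c=\mathbb P_c(y\notin W_c).$$
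Let $\mathcal E$ be the event that this matching clusters $(c,y)$ incorrectly. Then
$$\mathrm{err}_P(\Theta)\le\alpha:=P(\mathcal E)=\pi(U)+\sum_{c\in\mathcal M}\pi_c\alpha_c .$$

A first consequence is that two GMMs with little overlap and similar densities have similar components.

**Corollary 1**
For any two GMMs, the matching with $\delta=10^{-7}$ satisfies
$$\alpha+w(J)+\sum_{c\in\mathcal M}\int\big(\sqrt{f_c}-\sqrt{g_c}\big)^2\le A\big(H^2(f,g)+\epsilon+\epsilon_\Theta\big).$$

**Proof**
We have $\min(1,x^2)\le7(e^{x/2}-1)^2$. Also $(\sqrt f-\hat f^{1/2})^2\le f-\hat f$, and likewise for $g$. Therefore
$$\sum_c\pi_c\delta_c\le\epsilon+7\int\big(\hat g^{1/2}-\hat f^{1/2}\big)^2+\epsilon_\Theta\le22\big(H^2(f,g)+\epsilon+\epsilon_\Theta\big).$$
By (6) and the definition of $U$, we have $\alpha\le A\sum_c\pi_c\delta_c$. For $c\in\mathcal M$, Cauchy–Schwarz, (3) and Prop. 2 give
$$\int(\sqrt{f_c}-\sqrt{g_c})^2\le\pi_c\mathbb E_c[X_c^2e^{|X_c|}]\le A\pi_c\delta_c .$$
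Finally, every point in $W_J$ is clustered incorrectly. So $w(J)\le\epsilon_\Theta+\int_{W_J}g\le\epsilon_\Theta+2\alpha+2H^2(f,g)$. $\square$

## 3. The hard free energy and the Bayes error

Corollary 1 does not yet give (2). Comparing a maximizer of (1) with the true parameters loses a factor $\log C$ (see Corollary 3), because many clusters may compete for the same point. We instead compare $\Theta$ with hybrid mixtures, which contain true components and keep the fitted ones at reduced proportions. The retained components limit the loss on any point that the true components describe badly.

**Proposition 3**
For any two GMMs $P$ and $\Theta$, there are a number $R\ge\mathrm{err}_P(\Theta)$ and a function $u(c,y)$ with
$$|u|\le A,\qquad Pu^2\le AR,$$
such that the following holds for every data law $Q$ and every $\eta\ge0$. If no mixture of the $K+C$ Gaussians of $\Theta$ and $P$ has a free energy above $\mathcal F_Q(\Theta)+\eta$, then
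$$R\le A(\epsilon+\eta)+Pu-Qu.\tag{7}$$

**Proof**
We use the matching of Sec. 2 with a threshold $\delta$ that is fixed at the end. Until then, constants $A$ do not depend on $\delta$. Define
$$S=\sum_{c\in\mathcal M}\pi_cd_c^6,\qquad\nu=\int_{V_{\mathcal M}}\sum_{j\in J}g_j,\qquad\tau=\sum_{c\in\mathcal M}\int_{|X_c|>1/2}(f_c+g_c),$$
and put $R=\alpha+S$. By (3) with $q=16$, we have $\mathbb P_c(|X_c|>\frac12)\le Ad_c^{16}$. Cauchy–Schwarz and Prop. 2 then give
$$\tau\le A\sum_{c\in\mathcal M}\pi_cd_c^8\le A\delta S.\tag{8}$$
We also use the function $\psi(x)=e^x-1-\max(x,-2)$, for which
$$\min(2,-x)=\psi(x)+1-e^x,\qquad3\psi(x)\ge\min(1,x^2),\qquad e^x\le2\psi(x)+4.\tag{9}$$

The hybrids will not be normalized. If a hybrid has total mass $1+z$ and largest component $\tilde g(y)$, normalizing it subtracts $\log(1+z)\le z$ from its free energy. The hypothesis therefore implies
$$Q\log(\tilde g/\hat g)-z\le\eta.\tag{10}$$

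*Step 1: sources of error.* The mass that matched components place outside their true cells is
$$\zeta:=\sum_{c\in\mathcal M}\int_{\mathbb R^D\setminus V_c}g_c\le\tau+e^{1/2}\epsilon.\tag{11}$$
Suppose that $c\in\mathcal M$, $y\in V_c\setminus W_c$ and $X_c\ge-\frac12$. Then $f_c(y)\le e^{1/2}g_j(y)$ for some $j\ne c$. Hence $\sum_{\mathcal M}\pi_c\alpha_c\le\epsilon+\tau+e^{1/2}(\nu+\zeta)$, and
$$\alpha\le\pi(U)+2\nu+3\tau+4\epsilon.\tag{12}$$

*Step 2: unmatched clusters.* Add the components $f_c$ with $c\in U$, and multiply the components $g_j$ with $j\in J$ by $s=\delta/28$. The total mass changes by $z'=\pi(U)-(1-s)w(J)$. With $\tilde g$ the largest component of this hybrid, put
$$u'=1_{\mathcal E}\,\min\big(2,\log(\tilde g/\hat g)\big).$$
Then $\log s\le u'\le2$. Outside $\mathcal E$ the winning component of $\Theta$ is unchanged, so $u'\le\log(\tilde g/\hat g)$ everywhere. By (10),
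$$Qu'-z'\le\eta.\tag{13}$$
We bound $Pu'$ from below in three parts.

(A) The points with $y\notin V_c$, and those with $c\in\mathcal M$ and $X_c<-\frac12$, contribute at least $-(\epsilon+\tau)\log(1/s)$.

(B) For the remaining points with $c\in\mathcal M$, we have $u'\ge0$ unless $y\in W_J$. On $W_J$, the inequality $t\le e^{t-1}$ gives
$$u'\ge X_c-M_c\ge-e^{M_c-X_c-1}\ge-e^{-1/2}\,\hat g/f_c .$$
These points contribute at least $-e^{-1/2}\nu$.

(C) For $c\in U$ and $y\in V_c$, we have $u'\ge\min(2,-M_c)=\psi(M_c)+O_c+1-g/f_c$. Put
$$\Delta=\sum_{c\in U}\pi_c\,\mathbb E_c[\psi(M_c)+O_c;V_c].$$
The contribution is at least $\Delta+\pi(U)-\epsilon-\int_{V_U}g$, and $\int_{V_U}g\le w(J)-\nu+\zeta$.

Adding the three parts and using (11),
$$Pu'-z'\ge\Delta+(1-e^{-1/2})\nu-s\,w(J)-A(\epsilon+\tau)\log(1/\delta).$$
All clusters in $U$ have defect above $\delta$, so (5) and (9) give $\delta\,\pi(U)\le3\Delta+\epsilon$. Again by (9),
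$$w(J)\le\nu+\int_{V_U}g\le\nu+2\Delta+4\pi(U)\le\nu+\frac{14\Delta+4\epsilon}{\delta}.$$
Thus $s\,w(J)\le s\nu+\Delta/2+\epsilon$. Up to a multiple of $\epsilon$, the first three terms in the bound on $Pu'-z'$ are therefore at least
$$\frac\Delta2+\frac\nu3\ge\frac\delta6\big(\pi(U)+2\nu\big)-\frac\epsilon6 .$$
With (12) we arrive at
$$Pu'-z'\ge\frac\delta6\,\alpha-A(\epsilon+\tau)\log(1/\delta).\tag{14}$$

*Step 3: matched clusters.* It remains to pay for $\tau$. Let $a=1/12000$, and consider only those $c\in\mathcal M$ with $d_c>0$. To *repair* $c$ means to add $f_c$ and to multiply $g_c$ by $s_c=ad_c^2$. This changes the total mass by $z_c=\pi_c-(1-s_c)w_c$. Define $h_c(c',y)=0$ for $y\notin W_c$, and on $W_c$ put
$$h_c(c',y)=\begin{cases}\max\big(\log s_c,\ \min(2,-X_c(y))\big)&\text{if }c'=c,\\ \log s_c&\text{if }c'\ne c.\end{cases}$$
The cells $W_c$ are disjoint. If any set of clusters of $\Theta$ is repaired, $\log(\tilde g/\hat g)$ is therefore at least the sum of their $h_c$. Apply (10) to the set of those $c$ with $Qh_c>z_c$. Since $0\le d_c^4\le1$, we obtain
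$$Qu''-z''\le\eta,\qquad\text{where}\quad u''=\sum_cd_c^4h_c,\quad z''=\sum_cd_c^4z_c.\tag{15}$$

Let $\beta_c$ be the $P$-probability that $y\in W_c$ while the label differs from $c$. These events are disjoint and lie in $\mathcal E$, so $\sum_c\beta_c\le\alpha$. By (9) and $\pi_c\mathbb E_c[e^{X_c};W_c]\le w_c$,
$$Ph_c-z_c\ge\pi_c\mathbb E_c[\psi(X_c);W_c]-s_cw_c-\pi_c\alpha_c-\beta_c\log(1/s_c).$$
By (6) and (9), the first term is at least $3a\pi_cd_c^2$. By Prop. 2, $s_cw_c\le2a\pi_cd_c^2$. Moreover, $d_c^4(1+\log(1/s_c))\le Ad_c^3\le A\delta^{3/2}$. Multiplying by $d_c^4$ and summing gives
$$Pu''-z''\ge aS-A\delta^{3/2}\alpha.\tag{16}$$
We also have $|u''|\le A$. On points with label $c$ we have $|h_c|\le|X_c|$, and hence $P(u'')^2\le S+A\alpha$.

*Step 4: choice of $\delta$.* Adding (14) and (16) and inserting (8),
$$P(u'+u'')-z'-z''\ge\Big(\frac\delta6-A\delta^{3/2}\Big)\alpha+\Big(a-A\delta\log\frac1\delta\Big)S-A\epsilon\log\frac1\delta .$$
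Fix $\delta$ as an absolute constant so small that both brackets are at least $\delta/12$. Put $u=(12/\delta)(u'+u'')$. Subtracting (13) and (15) yields (7). As $u'$ is now bounded by an absolute constant and vanishes outside $\mathcal E$, we also have $|u|\le A$ and $Pu^2\le AR$. $\square$

The data law enters (7) only through $\eta$ and one bounded function. Our main result now follows quickly.

**Proposition 4**
Let $P$ be any GMM, with Bayes error $\epsilon$, and let $Q$ be any law of labelled points with finite second moments. Let $\mathcal G$ be a set of Gaussians that contains those of $P$, for instance the set of all Gaussians. Suppose that $\Theta$ maximizes $\mathcal F_Q$ to within $\eta$ among all finite mixtures of members of $\mathcal G$. Then
$$\mathrm{err}_Q(\Theta)\le A\big(\epsilon+H^2(P,Q)+\eta\big)$$
for an absolute constant $A$. In particular, for $Q=P$,
$$\epsilon\le\mathrm{err}_P(\Theta)\le A(\epsilon+\eta).$$

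**Proof**
Let $p,q$ be densities of $P,Q$ with respect to a common measure, and let $H=H(P,Q)$. We have $|p-q|\le2\sqrt p\,|\sqrt p-\sqrt q|+(\sqrt p-\sqrt q)^2$. For the function of Prop. 3, Cauchy–Schwarz therefore gives
$$Pu-Qu\le2H\sqrt{Pu^2}+AH^2\le R/2+AH^2 .$$
By (7), $R\le A(\epsilon+\eta+H^2)$. Finally, $q\le2p+2(\sqrt p-\sqrt q)^2$ implies $\mathrm{err}_Q(\Theta)\le2\,\mathrm{err}_P(\Theta)+2H^2$. $\square$

The supremum of $\mathcal F_Q$ is finite if $y$ has finite differential entropy under $Q$, because $\int\hat g\le1$. It is also finite if the covariance eigenvalues in $\mathcal G$ are bounded away from zero. In both cases the required $\Theta$ exists for every $\eta>0$.

## 4. Applications of Theoretical Results

*Outliers.* Let $Q=(1-\gamma)P+\gamma P'$, where $P'$ is any law with finite second moments. Then $H^2(P,Q)\le2\gamma$, and Prop. 4 bounds the error by $A(\epsilon+\gamma+\eta)$. No trimming and no knowledge of $\gamma$ are needed, and the outliers may outweigh every individual cluster.

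*The number of clusters.* Prop. 4 leaves room for superfluous components, but they can attract only a small share of the data.

**Corollary 2**
Consider Prop. 4 with $Q=P$, and suppose that $A(\epsilon+\eta)<\frac12\min_c\pi_c$. Then exactly $C$ cells of $\Theta$ have probability above $\frac12\min_c\pi_c$. All other cells together have probability at most $A(\epsilon+\eta)$.

**Proof**
An optimal matching has error below $\frac12\min_c\pi_c$. It therefore pairs every label $c$ with a cell of probability above $\pi_c/2$. All points in the other cells are errors. $\square$

The truncation level $C'=1$ is essential for these results. Let $P$ be a single standard Gaussian on the line, so that $\epsilon=0$. Let $\Theta$ have two unit-variance components at $\pm t$ with equal proportions. For $C'\ge2$, its truncated free energy equals its log-likelihood and tends to the global optimum as $t\to0$. Its clustering error remains $\frac12$. So (2) fails for every $C'\ge2$, and for the likelihood itself.

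*The gap to the likelihood.* Lücke and Forster quantify the difference between log-likelihood and free energy. At the true parameters $\Theta^*$ this gap is $D_{KL}=\int f\log(f/\hat f)$. For $1/C\le r\le1$, convexity gives $1-r\le-\log r\le(1-r)(1+\log C)$. Taking $r=\hat f/f$,
$$\epsilon\le D_{KL}\le\epsilon\,(1+\log C).\tag{17}$$
This gap controls the clustering error without any appeal to global optimality.

**Corollary 3**
Every GMM with $\mathcal F_P(\Theta)\ge\mathcal F_P(\Theta^*)$ satisfies $\mathrm{err}_P(\Theta)\le A\,D_{KL}$. This includes all iterates of population EM with $C'=1$ started at $\Theta^*$.

**Proof**
Using $\log x\ge2-2x^{-1/2}$,
$$D_{KL}\ge\int f\log\frac f{\hat g}\ge2-2\int(f\hat g)^{1/2}=\int\big(f^{1/2}-\hat g^{1/2}\big)^2+\epsilon_\Theta .$$
Hence $\epsilon_\Theta\le D_{KL}$ and $H^2(f,g)\le2D_{KL}$. Now apply Corollary 1 and (17). The last statement holds because truncated EM never decreases the free energy. $\square$

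*Finitely many data points.* On a finite sample, components can collapse onto single points, so covariances must be restricted and additional components must be charged for. Let $\mathcal G$ again contain the Gaussians of $P$. Fix a set of at most $e^\ell/2$ weighted members of $\mathcal G$, with $\ell\ge1$, such as those expressible at a given numerical precision. Call $\Theta$ *representable* if all its weighted components belong to this set. For independent points $y^{(1)},\dots,y^{(N)}$ from $f$, consider
$$\mathcal I(\Theta)=\sum_{n=1}^N\log\hat g(y^{(n)})-\lambda K,\qquad\lambda=2\ell\,(1+\log N).$$
This has the form of the criterion of Biernacki et al. (2000), with a heavier penalty. It involves neither $C$ nor $\epsilon$. The union bound below follows Barron and Cover (1991).

**Proposition 5**
With probability at least $1-3/N$, every representable $\Theta$ that maximizes $\mathcal I$ to within $\lambda$ among all finite mixtures of members of $\mathcal G$ satisfies
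$$\mathrm{err}_P(\Theta)\le A\Big(\epsilon+\frac{C\,\ell\,(1+\log N)}{N}\Big).$$

**Proof**
We may assume $C\le N$, since the bound is trivial otherwise. Let $Q$ be the empirical law of the points together with their unobserved labels. Summed over all representable $\Theta$, the numbers $e^{-K\ell}$ add up to at most one. Each of the following statements therefore holds with probability at least $1-1/N$.

(A) For all representable $\Theta$, the quantities of Prop. 3 satisfy
$$Pu-Qu\le R/2+A(K\ell+\log N)/N .$$
This is Bernstein's inequality with a union bound, using $|u|\le A$ and $Pu^2\le AR$.

(B) For all representable $\Theta$, we have $N\,Q\log(\hat g/f)\le K\ell+\log N$. This is Markov's inequality with a union bound, using $P(\hat g/f)\le1$.

(C) We have $N\,Q\log(f/\hat f)\le(1+\log N)(2N\epsilon+\log N)$. Indeed, $\xi=\log(f/\hat f)/(1+\log N)$ lies in $[0,1]$ and has mean at most $\epsilon$ by (17). So $Pe^\xi\le e^{2\epsilon}$, and Markov's inequality applies.

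Assume all three. Inserting (B) and (C) into $\mathcal I(\Theta)\ge\mathcal I(\Theta^*)-\lambda$ gives
$$\lambda K\le K\ell+\log N+(1+\log N)(2N\epsilon+\log N)+\lambda(C+1).$$
As $\ell\le\lambda/2$, it follows that $K\ell\le2N\epsilon+1+\log N+4C\ell$.

The hybrids of Prop. 3 have at most $K+C$ components, so its hypothesis holds with $\eta=\lambda(C+1)/N$. Inserting this, (A) and the bound on $K\ell$ into (7) completes the proof. $\square$

For example, let $\mathcal G$ consist of the Gaussians with $\|m\|\le L$ and covariance eigenvalues in $[1/L,L]$, where $L\ge2$. A maximizer of $\mathcal I$ has proportions that are multiples of $1/N$. Log-densities are Lipschitz in the remaining parameters, with a constant polynomial in $D$, $L$ and $\|y\|$. With high probability, rounding to $O(\log(NDL))$ bits per parameter therefore loses less than $\lambda$. We can thus take $\ell=O(D^2\log(NDL))$, and the sampling term is $CD^2/N$ up to logarithms.

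## 5. Conclusion

Truncating the posterior to one cluster is usually seen as a crude approximation, accepted for its speed. For clustering, its objective has a guarantee that the likelihood lacks. Maximized over all GMMs, it finds a partition within a constant factor of the best possible one, whatever the dimension, shapes, sizes and number of the clusters. Two facts account for this. A Gaussian cannot be tiled by Gaussians that hardly overlap (Prop. 1), and points that fit badly can be left to components of small proportion at little cost (Prop. 3).

Our main bound concerns the objective and does not provide an efficient way to optimize it. The statistical query lower bounds of Diakonikolas et al. (2017) suggest that none exists in this generality. We have not optimized the constant, and the value our proof gives is very large. Prop. 5 needs more data points than parameters, so it does not replace the results for isotropic mixtures with $D\ge N$ cited in Sec. 1. The best constant in (2) remains open, as does the question whether the factor $\log C$ in Corollary 3 and (17) can be removed for maximizers with exactly $C$ components.

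## References

Bakshi, A., Diakonikolas, I., Hopkins, S. B., Kane, D., Karmalkar, S., Kothari, P. K., 2020. Outlier-robust clustering of Gaussians and other non-spherical mixtures. FOCS.

Barron, A. R., Cover, T. M., 1991. Minimum complexity density estimation. IEEE Trans. Inf. Theory 37.

Baudry, J.-P., 2015. Estimation and model selection for model-based clustering with the conditional classification likelihood. Electron. J. Stat. 9.

Biernacki, C., Celeux, G., Govaert, G., 2000. Assessing a mixture model for clustering with the integrated completed likelihood. IEEE Trans. Pattern Anal. Mach. Intell. 22.

Biernacki, C., Govaert, G., 1997. Using the classification likelihood to choose the number of clusters. Computing Science and Statistics 29.

Bryant, P., Williamson, J. A., 1978. Asymptotic behaviour of classification maximum likelihood estimates. Biometrika 65.

Celeux, G., Govaert, G., 1992. A classification EM algorithm for clustering and two stochastic versions. Comput. Stat. Data Anal. 14.

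Chen, J., Yang, Y., 2026. Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components. arXiv:2612.33677.

Chen, X., Zhang, A. Y., 2024. Achieving optimal clustering in Gaussian mixture models with anisotropic covariance structures. NeurIPS.

Diakonikolas, I., Kane, D. M., Stewart, A., 2017. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS.

Even, B., Giraud, C., Verzelen, N., 2024. Computation-information gap in high-dimensional clustering. arXiv:2402.18378.

Janson, S., 1997. Gaussian Hilbert Spaces. Cambridge University Press.

Kane, D. M., 2011. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. Comput. Complexity 20.

Kearns, M., Mansour, Y., Ng, A. Y., 1997. An information-theoretic analysis of hard and soft assignment methods for clustering. UAI.

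Löffler, M., Zhang, A. Y., Zhou, H. H., 2021. Optimality of spectral clustering in the Gaussian mixture model. Ann. Statist. 49.

Lu, Y., Zhou, H. H., 2016. Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099.

Lücke, J., Forster, D., 2019. $k$-means as a variational EM approximation of Gaussian mixture models. Pattern Recognit. Lett. 125. arXiv:1704.04812.

Moitra, A., Valiant, G., 2010. Settling the polynomial learnability of mixtures of Gaussians. FOCS.

Nazarov, F., Sodin, M., Volberg, A., 2002. The geometric Kannan–Lovász–Simonovits lemma, dimension-free estimates for the distribution of the values of polynomials, and the distribution of the zeros of random analytic functions. Algebra i Analiz 14.

Serov, V., Balanov, A., Bendory, T., 2026. The interplay of signal-to-noise ratio and variance misspecification in Gaussian mixtures. arXiv:2605.02448.
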